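# RETRACTION METHODS FOR NONEXPANSIVE NONSELF-MAPPINGS WITHOUT FIXED POINTS

Claude

*Autonomous unpublished manuscript*

We study the descent-like and proximal methods defined by a sunny nonexpansive retraction $Q$ and a nonexpansive nonself-mapping $A$ which need not have a fixed point. In uniformly convex spaces with a Fréchet differentiable norm, they converge weakly to a fixed point of $QA$, if one exists, provided that $\sum\omega_n(1-\omega_n)=\infty$ and $\sum\omega_n=\infty$, respectively. These conditions are optimal and allow square-summable steps. If the space is also uniformly smooth, we estimate the residuals and show that the iterates are unbounded when $QA$ has no fixed point. Convergence can fail in a nonsmooth uniformly convex space of dimension three, and no residual estimate for the descent-like method holds uniformly in the spaces $\ell_p$.

## 1. Preliminaries

Except in Theorem 5.1, $B$ is a real, uniformly convex and smooth Banach space. Its normalized duality mapping $J$ is odd, homogeneous and norm-to-weak\* continuous. We write $j(x)=Jx/\|x\|$ for $x\ne0$. The moduli of convexity and smoothness are $\delta_B$ and $\rho_B$, and $h_B(t)=\rho_B(t)/t$.

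For $0\le\epsilon\le2$, put

$$\gamma(\epsilon)=\inf\Big\{\tfrac12\|a\|^2+\tfrac12\|b\|^2-\big\|\tfrac{a+b}2\big\|^2:\ \|a\|,\|b\|\le1,\ \|a-b\|\ge\epsilon\Big\}.$$

This function is nondecreasing, and positive for $\epsilon>0$. If $\delta_B(\epsilon)\ge c\epsilon^q$, then $\gamma(\epsilon)\ge c'\epsilon^q$ (see [13, Section 1.e] and [18]). For $\|a\|,\|b\|\le1$ and $0\le\omega\le1$, comparison with the midpoint of $a$ and $b$ gives

$$\|(1-\omega)a+\omega b\|^2\le(1-\omega)\|a\|^2+\omega\|b\|^2-2\omega(1-\omega)\gamma(\|a-b\|),\tag{1.1}$$

$$\|b\|^2\ge\|a\|^2+2\langle b-a,Ja\rangle+2\gamma(\|a-b\|).\tag{1.2}$$

We also need the standard estimate

$$\|j(a)-j(b)\|_*\le4h_B(2\theta)\quad\text{if }a\neq0,\ \|a-b\|\le\theta\|a\|,\ 0<\theta<1.\tag{1.3}$$

To verify it, take $\|a\|=1$, $\|k\|=\theta$ and $c=b+k-a$. Then

$$\langle k,j(b)-j(a)\rangle\le\|b+k\|-\langle b+k,j(a)\rangle\le\|a+c\|+\|a-c\|-2\le2\rho_B(2\theta).$$

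*Definition 1.1.* Let $G\subset B$ be nonempty, closed and convex, and let $Q:B\to G$ be a retraction. For $x\in G$, set $N(x)=\{u\in B:Q(x+u)=x\}$. The retraction is called sunny if each $N(x)$ is a cone. We call $N(x)$ the normal cone at $x$.

PROPOSITION 1.2 [9]. *A mapping $Q:B\to G$ is a sunny nonexpansive retraction if and only if $\langle p-Qp,J(Qp-y)\rangle\ge0$ for all $p\in B$ and $y\in G$. In this case,*

$$u\in N(x)\iff\langle u,J(x-y)\rangle\ge0\quad\forall y\in G.\tag{1.4}$$

PROPOSITION 1.3 [5]. *Let $C\subset B$ be closed and convex, and let $T:C\to B$ be nonexpansive. If $x_n\in C$, $x_n\rightharpoonup x$ and $x_n-Tx_n\to y$, then $x-Tx=y$.*

PROPOSITION 1.4 [16]. *Let the norm of $B$ be Fréchet differentiable, let $T_n:G\to G$ be nonexpansive, and let $x_{n+1}=T_nx_n$. Then $\lim\langle x_n,J(z_1-z_2)\rangle$ exists for any common fixed points $z_1,z_2$ of the mappings $T_n$.*

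From now on, $Q$ is a sunny nonexpansive retraction of $B$ onto $G$, the mapping $A:G\to B$ is nonexpansive, $F=I-A$, and $x_0\in G$. Alber, Reich and Yao [1] studied the descent-like method

$$x_{n+1}=Q(x_n-\omega_nFx_n),\qquad0<\omega_n\le1,\tag{1.5}$$

and the proximal retraction method

$$x_{n+1}=Q(x_n-\omega_nFx_{n+1}),\qquad\omega_n>0.\tag{1.6}$$

The second method is well defined. Since $Q$ is sunny, the equation $z=Q(p-\omega Fz)$ is equivalent to $z=Q((p+\omega Az)/(1+\omega))$. By Banach's theorem it has a unique solution $z=R_\omega p$ for every $p\in B$, and $R_\omega$ is nonexpansive.

Thus each step of either method is a nonexpansive self-mapping of $G$. Its fixed points form the set

$$S=\{x\in G:QAx=x\}=\{x\in G:\langle Fx,J(y-x)\rangle\ge0\ \ \forall y\in G\}.$$

We use the notation

$$\alpha_n=\begin{cases}\omega_n(1-\omega_n)&\text{for (1.5)},\\ \omega_n&\text{for (1.6)},\end{cases}\qquad\tau_n=\sum_{k<n}\alpha_k,\qquad r(x)=\|x-QAx\|.$$

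The convergence theorems of [1] assume that $A$ has a fixed point in $G$. A nonself-mapping may have none even when $G$ is compact, as a translation shows. The retraction then keeps acting near $S$, and its accumulated effect is comparable to that of $A$. We ask whether it can make the iterates circle around $S$ instead of approaching it.

For self-mappings, $Q$ plays no role in (1.5). Reich [16] proved weak convergence when a fixed point exists, $\sum\alpha_n=\infty$ and the norm is Fréchet differentiable. Ishikawa's theorem [10] and the estimates of Baillon and Bruck [3] and Cominetti, Soto and Vaisman [8] control the residuals in every normed space.

For nonself-mappings, (1.5) and (1.6) are the forward-backward and proximal methods for the accretive operator $N+F$. For general accretive operators circling does occur: the proximal method for a planar rotation through a right angle converges only if $\sum\omega_n^2=\infty$ [4]. Accordingly, the Banach space results known to us that apply to this problem keep the steps away from zero [2, 14], or require $\sum\omega_n^q=\infty$ with $q\ge2$ [7, 16]. In Hilbert space, small steps are harmless because $N$ is a subdifferential (cf. [4, 6], and [12] for the Euclidean case with a fixed point). That explanation is not available in Banach spaces.

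We show that smoothness of the norm prevents the circling. In particular, Reich's theorem extends to both methods with no additional assumption on the space or on the steps (Theorem 4.1). Ishikawa's theorem and the norm-independent estimates do not extend (Theorems 5.1 and 5.2).

## 2. Recursive inequalities

We begin with a numerical fact (cf. [1, Lemma 2.3]).

LEMMA 2.1. *Let $\alpha_n\ge0$ and $b_n\in[0,2]$ satisfy*

$$\sum\alpha_n=\infty,\qquad\sum\alpha_n\gamma(\min\{b_n,b_{n+1}\})<\infty.$$

*Suppose that there are $c,C>0$ and $\eta_n\to0$ such that $b_{n+1}-b_n\le\min\{C\alpha_n,\eta_n\}$ for all large $n$ with $b_n\le c$. Then $b_n\to0$.*

*Proof.* Clearly $\liminf b_n=0$. Suppose that $0<3\epsilon<\min\{c,\limsup b_n\}$. Then there are infinitely many disjoint intervals $[k,l]$ with $b_k\le\epsilon<b_n\le3\epsilon<b_l$ for $k<n<l$. For large $k$ we have $b_{k+1}\le2\epsilon$, and hence $C\sum_{k<n<l}\alpha_n\ge\epsilon$. Each such interval contributes at least $\epsilon\gamma(\epsilon)/C$ to the convergent series, which is impossible. □

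Put $n'=n$ for (1.5) and $n'=n+1$ for (1.6). Both methods then take the form

$$x_n-x_{n+1}=\omega_n(Fx_{n'}+u_n),\qquad u_n\in N(x_{n+1}).\tag{2.1}$$

Define $\nu(x)=\inf\{\|Fx+u\|:u\in N(x)\}$. Note that $\nu=0$ on $S$.

LEMMA 2.2. *For either method and all $n\ge k$,*

$$\nu(x_{n+1})\le\omega_n^{-1}\|x_{n+1}-x_n\|\le\nu(x_n),\tag{2.2}$$

$$r(x_n)\le3r(x_k),\qquad\|x_n-x_k\|\le\Big(2+\sum_{i=k}^{n-1}\omega_i\Big)r(x_k).\tag{2.3}$$

*Moreover, $\nu(QAx)\le r(x)\le\nu(x)$ for all $x\in G$.*

*Proof.* Let $m=Fx_n+u$ with $u\in N(x_n)$. Then

$$x_n=Q(x_n-\omega_nFx_n+\omega_nm)=R_{\omega_n}(x_n+\omega_nm).$$

Hence $\|x_{n+1}-x_n\|\le\omega_n\|m\|$, which proves the second inequality in (2.2). The first is immediate for (1.6). For (1.5) it follows from

$$Fx_{n+1}+u_n=(\omega_n^{-1}-1)(x_n-x_{n+1})+Ax_n-Ax_{n+1}.$$

The last assertion of the lemma is (2.2) for a step of (1.5) of length one.

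Now start the method at time $k$ from $y_k=QAx_k$, with the same steps. For $n\ge k$ we have $\|x_n-y_n\|\le r(x_k)$ and

$$r(y_n)\le\nu(y_n)\le\nu(y_k)\le r(x_k).$$

Consequently, $\|y_{n+1}-y_n\|\le\omega_nr(x_k)$. Since $r$ is $2$-Lipschitz, (2.3) follows. □

Let $\{y_n\}$ be a second sequence generated by the same method with the same steps, and let $v_n\in N(y_{n+1})$ be its vectors in (2.1). Put

$$f_n=\|Fx_n-Fy_n\|,\qquad\ell_n=\langle v_n,J(y_{n+1}-x_{n+1})\rangle\ge0.$$

LEMMA 2.3. *If $\|x_n-y_n\|\le1$, then there is $d_n\in[0,2]$ such that*

$$\|x_{n+1}-y_{n+1}\|^2\le\|x_n-y_n\|^2-2\alpha_n\gamma(f_{n'})-2\omega_n\ell_n-2\gamma(d_n),\tag{2.4}$$

$$\|x_{n+1}-x_n\|\le\|y_{n+1}-y_n\|+\omega_nf_n+d_n.\tag{2.5}$$

*Proof.* Set $a=x_{n+1}-y_{n+1}$. By (1.4), $\langle u_n-v_n,Ja\rangle\ge\ell_n$.

For (1.5), take $c=(1-\omega_n)(x_n-y_n)+\omega_n(Ax_n-Ay_n)$, so that $c-a=\omega_n(u_n-v_n)$. Bound $\|c\|^2$ above by (1.1) and below by (1.2). This gives (2.4) with $d_n=\|c-a\|$.

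For (1.6), take $c=x_n-y_n$, so that

$$c-a=\omega_n(u_n-v_n)+\omega_n(Fx_{n+1}-Fy_{n+1}).$$

By (1.2) with $b=Ax_{n+1}-Ay_{n+1}$, we have $\langle Fx_{n+1}-Fy_{n+1},Ja\rangle\ge\gamma(f_{n+1})$. A second application of (1.2), with $b=c$, gives (2.4) with $d_n=\|c-a\|$.

In both cases (2.5) is the triangle inequality. □

## 3. Normal cones of sunny nonexpansive retractions

Inequality (2.4) makes $\ell_n$ small on average. To use this, we have to show that a vector $u\in N(x)$ for which $\langle u,J(x-y)\rangle$ is small is almost normal at $y$ as well. In Hilbert space this follows from the linearity of $J$. In general we pass to the tangent cone.

Fix $x\in G$, and let $K$ be the closed convex cone generated by $G-x$. The limit in the next lemma is of the kind studied for resolvents by Plant [15] and Reich [17]. We include the proof.

LEMMA 3.1. *For each $p\in B$, the strong limit*

$$Pp=\lim_{t\downarrow0}t^{-1}\big(Q(x+tp)-x\big)$$

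*exists, and $P$ is the sunny nonexpansive retraction of $B$ onto $K$.*

*Proof.* Put $z_t=t^{-1}(Q(x+tp)-x)$. Then $\|z_t\|\le\|p\|$ and $p-z_t\in N(x+tz_t)$. For $0<s<t$, set $w=tz_t-sz_s$. By (1.4),

$$\langle z_s-z_t,Jw\rangle\ge0.\tag{3.1}$$

Since $t(z_s-z_t)=(t-s)z_s-w$, we get $\|w\|\le(t-s)\|z_s\|$, and so $\|z_t\|\le\|z_s\|$. Thus $\|z_t\|$ increases to a limit as $t\downarrow0$. We may assume that this limit is positive.

Fix $t$ with $z_t\ne0$. As $s\to0$, we have $w\to tz_t$ and $\langle z_t,j(w)\rangle\to\|z_t\|$. By (3.1),

$$\liminf_{s\to0}\|z_s+z_t\|\ge2\|z_t\|.$$

Uniform convexity now gives $\lim_{t\to0}\limsup_{s\to0}\|z_s-z_t\|=0$. Hence $z_t$ converges to a point $Pp\in K$.

If $k$ is a positive multiple of a vector in $G-x$, then $x+tk\in G$ for small $t$, so $\langle p-z_t,J(z_t-k)\rangle\ge0$. Passing to the limit, first in $t$ and then in $k$, we obtain

$$\langle p-Pp,J(Pp-k)\rangle\ge0\qquad\forall k\in K.\tag{3.2}$$

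Proposition 1.2 completes the proof. □

LEMMA 3.2. *If $u\in N(x)$, $a\in K$ and $\|a\|\le1$, then*

$$2\gamma(\|P(a+u)-a\|)\le-\langle u,Ja\rangle.$$

*Proof.* Put $z=P(a+u)$ and $v=a+u-z$. Since $Pu=0$, we have $\|z\|\le1$. Taking $k=0$ and $k=z+a$ in (3.2), we find that

$$\langle v,Jz\rangle\ge0,\qquad\langle v,Ja\rangle\le0.$$

Also $\langle u,Jz\rangle\le0$, by (1.4), because $z\in K$. Therefore (1.2) yields

$$2\gamma(\|z-a\|)\le\langle z-a,Jz-Ja\rangle=\langle u-v,Jz-Ja\rangle\le-\langle u,Ja\rangle.\qquad\square$$

COROLLARY 3.3. *If $u\in N(x)$, $y\in G$ and $\langle u,J(x-y)\rangle=0$, then $u\in N(y)$.*

Indeed, after a dilation, Lemma 3.2 gives $P(a+u)=a$ for $a=y-x$, and (3.2) then gives (1.4) at $y$. This is the accretive counterpart of paramonotonicity [11].

For a quantitative version, suppose that $B$ is uniformly smooth. For $0<\epsilon\le1$, choose $\theta=\theta(\epsilon)\in(0,1/2]$ with $16h_B(2\theta)\le\epsilon$, and set

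$$\xi(\epsilon)=\min\{\gamma(\epsilon),\ \gamma(\theta\epsilon)/\theta\}>0.\tag{3.3}$$

LEMMA 3.4. *Let $B$ be uniformly smooth, $x,y\in G$, $\|x-y\|\le1$, $u\in N(x)$ and $\|u\|\le2$. If $\langle u,J(x-y)\rangle<\xi(\epsilon)$, then $\|Q(y+u)-y\|\le\epsilon$.*

*Proof.* Put $a=y-x$, $\sigma=P(a+2\theta u)-a$ and $w=Q(y+u)-y$. Lemma 3.2, applied to $2\theta u$, shows that $\|\sigma\|<\theta\epsilon$.

Suppose that $\|w\|>\epsilon$. Since $u-w\in N(y+w)$, we have $\|w\|\le\langle u,j(w)\rangle$. Inequality (3.2), with $p=a+2\theta u$ and $k=a+w$, gives

$$\langle2\theta u-\sigma,j(w-\sigma)\rangle\le0.$$

By (1.3),

$$\|w\|\le\langle u,j(w-\sigma)\rangle+8h_B(2\theta)\le\frac{\|\sigma\|}{2\theta}+\frac\epsilon2<\epsilon.$$

This contradiction proves the lemma. □

## 4. Retraction methods for mappings without fixed points

We can now prove the main result.

THEOREM 4.1. *Let $B$ be uniformly convex and smooth, let $Q:B\to G$ be a sunny nonexpansive retraction, and let $A:G\to B$ be nonexpansive with $S\ne\varnothing$. Let $\{x_n\}$ be generated by (1.5) with $\sum\omega_n(1-\omega_n)=\infty$, or by (1.6) with $\sum\omega_n=\infty$. Then*

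(i) *$x_n-Ax_n\to x^*-Ax^*$ in norm, for every $x^*\in S$;*

(ii) *$\{x_n\}$ is bounded, and all its weak accumulation points belong to $S$;*

(iii) *if the norm is Fréchet differentiable, then $\{x_n\}$ converges weakly to a point of $S$.*

*Proof.* Fix $x^*\in S$ and put $u^*=-Fx^*\in N(x^*)$. The sequence $\|x_n-x^*\|$ is nonincreasing, and after a dilation we may assume that it is bounded by $1$. Apply Lemma 2.3 with $y_n=x^*$, so that $v_n=u^*$. Summing (2.4), we get

$$\sum\alpha_n\gamma(f_{n'})<\infty,\qquad\sum\omega_n\ell_n<\infty,\qquad d_n\to0.\tag{4.1}$$

By (2.2), the numbers $\omega_n^{-1}\|x_{n+1}-x_n\|$ decrease to a limit $\beta\ge0$. We distinguish two cases.

Suppose first that $\beta=0$. Then $r(x_n)\to0$ by Lemma 2.2, and (ii) follows from Proposition 1.3. Put $a=QAx_n-x^*$ and $b=Ax_n-Ax^*$. By (1.4), $\langle b-a,Ja\rangle\ge0$, so (1.2) gives

$$2\gamma(\|a-b\|)\le\|x_n-x^*\|^2-\|a\|^2\le2r(x_n).$$

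Since $f_n\le r(x_n)+\|a-b\|$, claim (i) follows.

Suppose now that $\beta>0$. By (2.5),

$$\omega_n(\beta-f_n)\le d_n.\tag{4.2}$$

If $n$ is large and $f_n\le\beta/2$, then $\omega_n\le2d_n/\beta$, and hence $\omega_n\le2\alpha_n$. Moreover, $|f_{n+1}-f_n|\le2\nu(x_0)\omega_n$ by (2.2). Lemma 2.1 shows that $f_n\to0$, which is (i). Then (4.2) gives $\omega_n\to0$.

Let $P$ be the retraction of Lemma 3.1 at the point $x^*$, and put

$$a_n=x_n-x^*,\qquad g_n=\|P(a_n+u^*)-a_n\|.$$

By Lemma 3.2, $2\gamma(g_{n+1})\le\ell_n$. Also $|g_{n+1}-g_n|\le2\nu(x_0)\omega_n$. Thus (4.1) and Lemma 2.1 give $g_n\to0$.

Let $\bar x\in G$ be a weak accumulation point of $\{x_n\}$. Applying Proposition 1.3 to $P(\cdot+u^*)$ and to $A$, we obtain

$$P(\bar x-x^*+u^*)=\bar x-x^*,\qquad F\bar x=-u^*.$$

By (3.2) and (1.4), the first equality implies that $u^*\in N(\bar x)$. Hence $\bar x\in S$, and (ii) holds in this case too.

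Finally, let the norm be Fréchet differentiable, and let $z_1,z_2$ be weak accumulation points. They belong to $S$, so Proposition 1.4 yields $\langle z_1-z_2,J(z_1-z_2)\rangle=0$. This proves (iii). □

*Remark 4.2.* By (i), $F$ is constant on $S$. Its value there is zero exactly when $A$ has a fixed point, and in that case $S$ is the fixed point set of $A$. Thus Theorem 4.1 also removes the auxiliary assumptions on the steps, the residuals and the space from the weak convergence assertions of [1, Theorems 4.2, 4.4 and 4.6].

The step-size conditions cannot be weakened. Take $G=B=\mathbb C$. For (1.5) and $Ax=ix$, we have $|x_{n+1}|^2=(1-2\alpha_n)|x_n|^2$. For (1.6) and $A=0$, we have $x_{n+1}=x_n/(1+\omega_n)$.

To estimate the residuals we need the following lemma. The notation is that of Lemma 2.3.

LEMMA 4.3. *Let $B$ be uniformly smooth and $0<\epsilon\le1$. Let $R>0$ be an upper bound for $\|x_n-y_n\|$, $\|Fy_{n'}\|$ and $\nu(y_n)$. If*

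$$\|x_n-y_n\|^2-\|x_{n+1}-y_{n+1}\|^2<2\alpha_nR^2\xi(\epsilon),\tag{4.3}$$

*then $r(x_{n'})\le3\nu(y_n)+6\epsilon R$.*

*Proof.* We may take $R=1$. By (2.4) and (3.3), $f_{n'}<\epsilon$ and $\ell_n<\xi(\epsilon)$. By (2.1) and (2.2), $\|Fy_{n'}+v_n\|\le\nu(y_n)$, so $\|v_n\|\le2$. Lemma 3.4 gives $\|Q(x_{n+1}+v_n)-x_{n+1}\|\le\epsilon$. Therefore

$$\begin{aligned}r(x_{n'})&\le2\|x_{n'}-x_{n+1}\|+\epsilon+\|Fx_{n'}+v_n\|\\&\le2\|x_{n'}-x_{n+1}\|+\nu(y_n)+2\epsilon.\end{aligned}$$

For (1.6) the first term vanishes. For (1.5), inequality (2.4) also gives $d_n<\epsilon$, and then $\|x_n-x_{n+1}\|\le\nu(y_n)+2\epsilon$ by (2.5). □

THEOREM 4.4. *Let $B$ be uniformly convex and uniformly smooth, let $x^*\in S$, and let $R>0$ be an upper bound for $\|x_0-x^*\|$ and $\|x^*-Ax^*\|$. For either method and $0<\epsilon\le1$,*

$$\|x_n-QAx_n\|\le18\epsilon R\quad\text{whenever}\quad2\tau_n\xi(\epsilon)>1.$$

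*If $\rho_B(t)\le c_1t^p$ and $\delta_B(t)\ge c_2t^q$, where $1<p\le2\le q$, then*

$$\|x_n-QAx_n\|\le CR\,\tau_n^{-1/\kappa},\qquad\kappa=q+\frac{q-1}{p-1},\tag{4.4}$$

*where $C$ depends only on $p,q,c_1,c_2$.*

*Proof.* Take $y_k=x^*$ for all $k$. The left-hand sides of (4.3) have sum at most $R^2$. If $2\tau_n\xi(\epsilon)>1$, then (4.3) holds at some index $k<n$. Hence $r(x_{k'})\le6\epsilon R$, and (2.3) gives the first assertion.

For the second, choose $\theta(\epsilon)$ to be a small multiple of $\epsilon^{1/(p-1)}$. Then $\xi(\epsilon)\ge c\epsilon^\kappa$, and (4.4) follows for large $\tau_n$. For the remaining values of $\tau_n$, use $r(x_n)\le2R$. □

In $L^s$, one has $\kappa=2s-1$ for $s\ge2$ and $\kappa=(2s-1)/(s-1)$ for $1<s\le2$. We do not claim that these exponents are optimal.

It remains to consider the case $S=\varnothing$. Put $\mu=\inf_{y\in G}\nu(y)$.

LEMMA 4.5. *For either method, $\|x_n-x_0\|\ge\mu\sum_{k<n}\omega_k$.*

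*Proof.* Assume that $\mu>0$ and fix $n$. Let $y=R_\lambda x_0$ and $m=(x_0-y)/\lambda$. Then $m\in Fy+N(y)$, so $\|m\|\ge\mu$. In particular, $y$ differs from $x_1,\dots,x_n$ when $\lambda$ is large. Using (2.1), (1.4) and the nonexpansiveness of $A$, we get for $k<n$

$$\begin{aligned}\|x_{k+1}-y\|&\le\|x_k-y\|-\omega_k\langle m,j(x_{k+1}-y)\rangle\\&\le\|x_k-y\|-\omega_k\big(\mu-2\lambda^{-1}\|x_{k+1}-x_0\|\big).\end{aligned}$$

Sum over $k<n$, use $\|x_0-y\|-\|x_n-y\|\le\|x_n-x_0\|$, and let $\lambda\to\infty$. □

THEOREM 4.6. *Let $B$ be uniformly convex and uniformly smooth, $\sum\alpha_n=\infty$, and $S=\varnothing$. Then*

(i) *the sequence $\{x_n\}$ is unbounded;*

(ii) *if $\sup\omega_n<1$ in (1.5), or $\sup\omega_n<\infty$ in (1.6), then $\|x_n\|\to\infty$.*

*Proof.* Suppose that one of the claims fails. Then $\{x_n\}$ has a bounded subsequence, and $\mu=0$ by Lemma 4.5.

There is also an index set $E$ with $\sum_{n\in E}\alpha_n=\infty$ on which $x_n$ and $x_{n+1}$ are bounded. If (i) fails, take all indices. If (ii) fails, start at each index of the bounded subsequence and include consecutive indices until the sum of their steps reaches $1$. Boundedness then follows from (2.2), and the sum of $\alpha_n$ over each of these blocks is bounded away from zero.

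Given $\eta>0$, choose $y_0\in G$ with $\nu(y_0)\le\eta$, and generate $\{y_n\}$ from it. The sequences $\|x_n-y_n\|$ and $\nu(y_n)$ are nonincreasing. Hence one number $R\ge\eta$ provides the bounds required in Lemma 4.3 for all $n\in E$. The left-hand sides of (4.3) are summable, so (4.3) holds with $\epsilon=\eta/R$ for some $n\in E$. Thus $r(x_{n'})\le9\eta$, and $\limsup r(x_k)\le27\eta$ by (2.3).

It follows that $r(x_k)\to0$. By Proposition 1.3, a weak accumulation point of the bounded subsequence belongs to $S$. This is a contradiction. □

Thus boundedness of the iterates detects the fixed points of $QA$, rather than those of $A$ (cf. [1, Corollary 4.3]).

## 5. Retraction methods in nonsmooth spaces and in $\ell_p$

In both examples below, $A$ is a translation, so (1.5) and (1.6) coincide. The methods and the set $S$ of fixed points of $QA$ are defined without any smoothness assumption. We first show that smoothness cannot be omitted from Theorem 4.1.

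THEOREM 5.1. *There are a three-dimensional uniformly convex space $B$, a sunny nonexpansive retraction $Q$ onto a plane $G$, a translation $A:G\to B$ with $S=\{0\}$, and a point $x_0\in G$ with the following property. Whenever $\sum\omega_n=\infty$ and $\sum\omega_n^2<\infty$, the accumulation points of $\{x_n\}$ fill a circle of positive radius centered at $0$, and $\inf_nr(x_n)>0$.*

*Proof.* Let $B=\mathbb R\times\mathbb C$ with the strictly convex norm

$$\|(s,z)\|=|s|+\sqrt{s^2+|z|^2},$$

and let $G=\{0\}\times\mathbb C$. Define $M:\mathbb C\to\mathbb C$ by

$$Mz=\frac z{\lambda(z)-i},\qquad\lambda(z)=\sqrt{(|z|^2-1)_+}.$$

Then $|Mz|\le1$, and $Mz=iz$ for $|z|\le1$. We have $z=\lambda(z)Mz-iMz$, where $\lambda(z)Mz$ is an outer normal to the unit disc at $Mz$. Consequently $M$ is monotone. It is also continuous, so its resolvents are everywhere defined and nonexpansive. Put

$$Q(s,z)=\big(0,(I+|s|M)^{-1}z\big).$$

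This is a retraction onto $G$. It is sunny, since $N(0,\zeta)=\{(s,|s|M\zeta):s\in\mathbb R\}$.

If $Q(s,z)=(0,\zeta)$ and $Q(s',z')=(0,\zeta')$, then $\zeta'+|s|M\zeta'=z'+(|s|-|s'|)M\zeta'$. Hence

$$|\zeta-\zeta'|\le|z-z'|+|s-s'|,$$

and $Q$ is nonexpansive.

Let $A(0,z)=(1,z)$. Since $M$ vanishes only at $0$, we have $S=\{0\}$. Starting from $x_0=(0,1)$, we get $x_n=(0,z_n)$ with

$$z_{n+1}=\frac{z_n}{1+i\omega_n}.$$

The moduli decrease to $\prod(1+\omega_n^2)^{-1/2}>0$. The arguments decrease by $\arctan\omega_n$, and these numbers tend to zero and have a divergent sum. Finally, $r(x_n)=|z_n|/\sqrt2$. □

For self-mappings of a bounded set $G$, the method (1.5) satisfies $\|x_n-Ax_n\|\le\operatorname{diam}G/\sqrt{\pi\tau_n}$ in every norm [8]. In contrast, the dependence of Theorem 4.4 on the space cannot be removed, even among the spaces $\ell_p$.

THEOREM 5.2. *For every positive integer $T$, there are $p\in(2,\infty)$, a polytope $G$ in some $\ell_p^d$ which is a sunny nonexpansive retract, a translation $Ax=x+e$, a constant step $\omega\le1/2$ and a starting point such that*

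$$0\in S,\qquad\operatorname{diam}G\le2,\qquad\|e\|\le2,$$

*while the iterates of (1.5) satisfy $r(x_n)>1/5$ for all $n\le T/\omega$.*

*Proof.* We construct a wave that travels along a chain of coordinates. In this proof the iteration number is written as a superscript.

Fix an integer $m>80(T+2)$, and put $\omega=1/m$ and $L=(T+2)m$. Let

$$g(v)=\frac{1-v}{1+v},\qquad\mu_i=g\Big(\frac{i-1}m\Big)-g\Big(\frac im\Big)\quad(1\le i\le m).$$

Then $\mu_i>0$ and $\sum\mu_i=1$. Use coordinates $k=0,\dots,L$ and $(k,i)$ with $1\le k\le L$, $1\le i\le m$, and give them the weights

$$w_k=m^{-k},\qquad w_{k,i}=m^{-k}\mu_i.$$

The weighted $p$-norm defines a space isometric to $\ell_p^d$. Let $G$ consist of the vectors with all coordinates in $[0,1]$ which satisfy

$$x_k-x_{k,i}\le0,\qquad x_{k-1}-x_{k,i}\le i/m^2.\tag{5.1}$$

Let $Q$ be the nearest point projection onto $G$ in the weighted $2$-norm. Its normal cones are generated by the normals of the active constraints. For a constraint $x_a-x_b\le c$, the normal is $\mathbf 1_a/w_a-\mathbf 1_b/w_b$, where $\mathbf 1_a$ is a coordinate vector.

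If this constraint is active at $x$ and $y\in G$, then $(x-y)_a\ge(x-y)_b$. Since $t\mapsto|t|^{p-1}\operatorname{sgn}t$ is increasing, the normal satisfies the inequality in (1.4) for every $p\in(1,\infty)$. The same is true of the constraints $0\le x_a\le1$. By Proposition 1.2, $Q$ is a sunny nonexpansive retraction for every such $p$. Letting $p\to\infty$, we see that it is also nonexpansive in the maximum norm.

Up to positive factors, the normals of (5.1) are

$$V_{k,i}=\mu_i\mathbf 1_k-\mathbf 1_{k,i},\qquad W_{k,i}=m^{-1}\mu_i\mathbf 1_{k-1}-\mathbf 1_{k,i}.$$

Take $e=\sum_{k,i}V_{k,i}$. Thus $e_0=0$, $e_k=1$ for $k\ge1$, and $e_{k,i}=-1$. Since $e\in N(0)$, we have $0\in S$.

For integers $l$, put

$$a_l=\int_{-\infty}^{l/m}(1-|t+1|)_+\,dt,\qquad v_l=m(a_{l+1}-a_l).$$

Then $0\le v_l\le1$ and $|v_{l+1}-v_l|\le1/m$. Also $a_{-2m}=0$, while $a_l=1$ and $v_l=0$ for $l\ge0$. Define $y^n\in G$, for $n\ge0$, by

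$$y^n_k=a_{n-k},\qquad y^n_{k,i}=\max\{y^n_k,\ y^n_{k-1}-i/m^2\}=a_{n-k}+m^{-1}(v_{n-k}-i/m)_+.$$

The vector

$$u^n=\sum_{k=1}^L(1+v_{n-k})\Big(\sum_{i>mv_{n-k}}V_{k,i}+\sum_{i\le mv_{n-k}}W_{k,i}\Big)$$

involves only constraints active at $y^n$. Hence $u^n\in N(y^n)$.

The $(k,i)$ coordinate of $e-u^n$ equals $v_{n-k}$. Its $k$ coordinate differs from $v_{n-k}$ by at most $6/m$. Indeed, the vectors $W_{k+1,i}$ contribute at most $2/m$, and

$$\sum_{i>mv}\mu_i=g(\lfloor mv\rfloor/m),\qquad|g'|\le2,\qquad(1+v)g(v)=1-v.$$

For $k=0$ we use $e_0=v_n=0$ instead. For $n\ge1$, the $k$ and $(k,i)$ coordinates of $m(y^n-y^{n-1})$ differ from $v_{n-k}$ by at most $2/m$. Therefore

$$\|(y^n+\omega u^n)-(y^{n-1}+\omega e)\|_\infty\le8/m^2.$$

Let $x^0=y^0$ and $x^n=Q(x^{n-1}+\omega e)$. Since $y^n=Q(y^n+\omega u^n)$, induction gives

$$\|x^n-y^n\|_\infty\le8n/m^2<1/10\qquad(n\le L).$$

If $n\le Tm$ and $k=n+2m$, then $y^{n+2m}_k-y^n_k=1$. Hence $\|x^{n+2m}-x^n\|_\infty>4/5$.

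For sufficiently large $p$, these finitely many strict inequalities also hold in the weighted $p$-norm, and $\operatorname{diam}G\le2$ and $\|e\|\le2$. By (2.3), $\|x^{n+2m}-x^n\|\le4r(x^n)$. Thus $r(x^n)>1/5$ for all $n\le Tm$. □

*Remark 5.3.* Two questions remain open. We do not know whether the exponent $1/\kappa$ in (4.4) can be replaced by $1/2$ in each fixed space $L^s$. Nor do we know whether $r(x_n)\to0$, for $S\ne\varnothing$ and $\sum\alpha_n=\infty$, in every uniformly smooth space without a convexity assumption on the norm.

## References

[1] Ya. Alber, S. Reich, and J.-C. Yao, *Iterative methods for solving fixed-point problems with nonself-mappings in Banach spaces*, Abstr. Appl. Anal. **2003** (2003), no. 4, 193–216.

[2] K. Aoyama, H. Iiduka, and W. Takahashi, *Weak convergence of an iterative sequence for accretive operators in Banach spaces*, Fixed Point Theory Appl. **2006** (2006), Art. ID 35390.

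[3] J.-B. Baillon and R. E. Bruck, *The rate of asymptotic regularity is $O(1/\sqrt n)$*, Theory and Applications of Nonlinear Operators of Accretive and Monotone Type, Dekker, New York, 1996, pp. 51–81.

[4] H. Brézis and P.-L. Lions, *Produits infinis de résolvantes*, Israel J. Math. **29** (1978), 329–345.

[5] F. E. Browder, *Semicontractive and semiaccretive nonlinear mappings in Banach spaces*, Bull. Amer. Math. Soc. **74** (1968), 660–665.

[6] R. E. Bruck, *Asymptotic convergence of nonlinear contraction semigroups in Hilbert space*, J. Funct. Anal. **18** (1975), 15–26.

[7] R. E. Bruck and S. Reich, *Nonexpansive projections and resolvents of accretive operators in Banach spaces*, Houston J. Math. **3** (1977), 459–470.

[8] R. Cominetti, J. A. Soto, and J. Vaisman, *On the rate of convergence of Krasnosel'skiĭ–Mann iterations and their connection with sums of Bernoullis*, Israel J. Math. **199** (2014), 757–772.

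[9] K. Goebel and S. Reich, *Uniform Convexity, Hyperbolic Geometry, and Nonexpansive Mappings*, Dekker, New York, 1984.

[10] S. Ishikawa, *Fixed points and iteration of a nonexpansive mapping in a Banach space*, Proc. Amer. Math. Soc. **59** (1976), 65–71.

[11] A. N. Iusem, *On some properties of paramonotone operators*, J. Convex Anal. **5** (1998), 269–278.

[12] J. Kwon, *A regret minimization approach to fixed-point iterations*, preprint, arXiv:2509.21653.

[13] J. Lindenstrauss and L. Tzafriri, *Classical Banach Spaces. II*, Springer-Verlag, Berlin, 1979.

[14] G. López, V. Martín-Márquez, F. Wang, and H.-K. Xu, *Forward-backward splitting methods for accretive operators in Banach spaces*, Abstr. Appl. Anal. **2012** (2012), Art. ID 109236.

[15] A. T. Plant, *The differentiability of nonlinear semigroups in uniformly convex spaces*, Israel J. Math. **38** (1981), 257–268.

[16] S. Reich, *Weak convergence theorems for nonexpansive mappings in Banach spaces*, J. Math. Anal. Appl. **67** (1979), 274–276.

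[17] S. Reich, *On the asymptotic behavior of nonlinear semigroups and the range of accretive operators*, J. Math. Anal. Appl. **79** (1981), 113–126.

[18] H.-K. Xu, *Inequalities in Banach spaces with applications*, Nonlinear Anal. **16** (1991), 1127–1138.
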